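\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\A}{\mathcal A}
\newcommand{\Ech}{\hat E_{\mathrm{Chaos}}}
\DeclareMathOperator{\Size}{size}
\DeclareMathOperator{\Depth}{depth}
\DeclareMathOperator{\Bits}{bits}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Optimal rates and network sizes for functional SDE approximation\\ by deep operator networks}
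\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SDEONet of Eigel and Miranda approximates the solution of a stochastic differential equation (SDE) by a sum of $p$ products. One factor is a network in time, and the other is a network in $m$ Haar coefficients of the Brownian motion. The error bound stated for this architecture decays more slowly than every power of $p$. We prove the optimal rate $\min\{p,m\}^{-1/2}$ in every dimension $d$, for Lipschitz coefficients of H\"older smoothness $s\ge1$. Accuracy $\varepsilon$ is reached with $O(\varepsilon^{-\max\{2,(d+1)/s\}}\log^2(1/\varepsilon))$ weights and depth $O(\log^2(1/\varepsilon))$. The exponent is optimal among networks of polylogarithmic depth or polylogarithmic weight precision. For scalar equations it is optimal without any such restriction.

The construction does not use chaos polynomials, and we show that this is necessary. Under the smoothness assumptions of the original analysis, the best $p$-term Wiener chaos approximation has error $\exp(-\Theta((\log\log p)^2))$ in the worst case. The example behind the lower bound contradicts the truncation estimate on which that analysis rests.
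\end{abstract}

\section{Introduction}\label{sec:intro}

The strong solution of an SDE is a function of the driving Brownian path, so its approximation is a problem of operator learning. Deep operator networks \cite{Lu,LMK} represent an operator by a \emph{trunk net}, which supplies basis functions, and a \emph{branch net}, which supplies their coefficients. Eigel and Miranda \cite{EM} adapted this design to the equation
\begin{equation}\label{eq:sde}
\dd X_t=\mu(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad X_0=x_0\in\R^d,\qquad t\in[0,1].
\end{equation}
Their SDEONet encodes $W$ by the vector $G$ of its first $m$ Haar coefficients and returns $\widetilde X_t=\sum_{j=1}^p\tau_j(t)\A_j(G)$. The trunk net $\tau$ and the \emph{approximator} $\A$ are ReLU networks. The error $\hat E$ is the norm of $X-\widetilde X$ in $L^2([0,1]\times\Omega)$.

The main theorem of \cite{EM} concerns scalar equations whose coefficients are infinitely differentiable in space. It lets $\A$ emulate the best $p$ polynomials of the Wiener chaos expansion. The leading term of its error bound is a multiple of
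\begin{equation}\label{eq:old}
\delta(p):=\min\Big\{\Big(\frac1{(q+1)!}+\frac1\ell\Big)^{1/2}:\binom{q+\ell}{\ell}\le p\Big\}.
\end{equation}
To obtain $\delta(p)\le\varepsilon$ one needs $\log p\gtrsim\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. The resulting networks therefore have superpolynomial size.

This paper contributes the following:
\begin{itemize}
\item SDEONets with the optimal convergence rate, polynomial size and polylogarithmic depth, in every dimension and under Lipschitz conditions.
\item Lower bounds that match the rate up to a constant and the size up to logarithms.
\item The worst-case order of best $p$-term chaos approximation, which shows that no algebraic rate is possible with chaos polynomials in the branch net.
\end{itemize}

We now state the results. Assumption~\ref{ass:main} asks for coefficients that are Lipschitz in $x$ and locally of H\"older smoothness $s\ge1$ in $(t,x)$, with polynomially growing norms. The size of a network is its number of nonzero weights, and $\Bits$ measures the binary length of a weight (Definition~\ref{def:nn}).

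\begin{theorem}[Approximation of the strong solution]\label{thm:main}
Let Assumption~\ref{ass:main} hold and put $\gamma:=\max\{1,\frac{d+1}{2s}\}$. Let $m$ be a power of two and $N:=\min\{p,m\}\ge3$. Then there is an SDEONet $\mathcal N$ with
\[
\hat E\le\sup_{t\in[0,1]}\|X_t-\widetilde X_t\|_2\le CN^{-1/2},
\]
whose approximator and trunk net satisfy
\[
\Size(\A)\le CN^\gamma\log^2N,\quad \Depth(\A)\le C\log^2N,\quad \Size(\tau)\le9N,\quad\Depth(\tau)=2.
\]
Moreover, $\Bits(\mathcal N)\le C\log N$. The constant $C$ depends only on $d,s,K,x_0$.
\end{theorem}

The hypotheses of \cite{EM} fall under the case $d=s=1$, in which $\gamma=1$. Accuracy $\varepsilon$ then costs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ weights.

\begin{theorem}[Lower bounds]\label{thm:lower}
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass:main} hold and let $\int_0^1\E|\sigma(t,X_t)|^2\dd t>0$. There is $c>0$, depending on the equation, such that every SDEONet satisfies
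\[
\hat E\ge c\,\big(1+\min\{p,m,\Size(\A),\Size(\tau)\}\big)^{-1/2}.
\]
\item[(b)] Fix $d,s,K,x_0$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some equation satisfying Assumption~\ref{ass:main} has the following property. Every SDEONet $\mathcal N$ with $\hat E\le\varepsilon$, for any $p$ and $m$, satisfies
\[
\Size(\mathcal N)\cdot\min\{\Depth(\mathcal N),\Bits(\mathcal N)\}\ge c\,\varepsilon^{-(d+1)/s}\log^{-2}(1/\varepsilon).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} keeps the architecture of \cite{EM}, but the outputs of $\A$ no longer imitate chaos polynomials. The next result explains why. Here $\Ech(p)$ is the error of the best $p$-term chaos approximation, defined in \eqref{eq:bestp}.

\begin{theorem}[Best $p$-term chaos approximation]\label{thm:chaos}
For every equation satisfying the hypotheses of \cite{EM} (Assumption~\ref{ass:smooth}) there is $c>0$ such that, for all large $p$,
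\[
\Ech(p)\le\exp\big(-c(\log\log p)^2\big).
\]
The equation of Example~\ref{ex} satisfies these hypotheses and has, for all large $p$,
\[
\Ech(p)\ge\exp\big(-5(\log\log p)^2\big).
\]
\end{theorem}

The lower bound contradicts the estimate $\Ech(p)\le C\delta(p)$, which \cite{EM} deduces from \cite[Theorem~3.3]{HPS}; see Remark~\ref{rem:gap}. Since $p^{-1/2}\le\delta(p)$, Theorem~\ref{thm:main} with $m\ge p$ both restores and improves the error bound of \cite{EM}.

Related architectures based on chaos expansions are studied in \cite{NS,Shi}. The closest later result is due to Kratsios, Livieri and Schmocker \cite{KLS}, whose adapted networks inherit best $N$-term rates in a Haar--Hermite system. These rates assume that the target process is compressible in that system. Du, Feng and Wang \cite{DFW} bound the numbers of measurements and trunk functions for stochastic heat equations. Neural SDEs \cite{KPT} approximate the coefficients and still have to be integrated in time.

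A standard alternative is to unroll the Euler scheme into a network, as in \cite{JSW}. This takes about $\varepsilon^{-2}$ consecutive steps. With the approximants of \cite{Y17}, each step needs about $\varepsilon^{-d/s}$ weights, so the size exponent is $2+d/s$. Theorem~\ref{thm:main} lowers the exponent to $\max\{2,(d+1)/s\}$ and the depth to $O(\log^2(1/\varepsilon))$.

The construction combines two known devices. The first is Picard iteration in place of time stepping. It is used in parallel sampling \cite{ACV}, and Schaeffer \cite{Sch} combines it with parallel scans in ReLU networks for semilinear PDEs. The second is to answer many queries to one table by sorting \cite{NaSa}, in the spirit of mass production for Boolean circuits \cite{Paul,Uhlig}. We arrange both so that the iterates remain adapted, which allows the errors in $\sigma$ to cancel as martingale differences. The obstructions behind Theorem~\ref{thm:lower}(a) are classical \cite{HMR,CDMR}, and we include a short proof for completeness. Part (b) adapts the VC-dimension method of \cite{Y17,BHLM}.

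Section~\ref{sec:sde} fixes the stochastic setting and Section~\ref{sec:don} provides the network tools. Theorems~\ref{thm:main} and~\ref{thm:lower} are proved in Section~\ref{sec:analysis}, and Theorem~\ref{thm:chaos} in Section~\ref{sec:chaos}. The longer proofs of lemmas are collected in Appendix~\ref{app}.

\section{SDEs and Wiener chaos}\label{sec:sde}

This section records the assumptions, some standard estimates and the chaos expansion.

\subsection{Definitions and notation}

Let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. The coefficients $\mu$ and $\sigma$ take values in $\R^d$ and $\R^{d\times d}$. A general horizon $T$ reduces to $T=1$ by Brownian scaling, which changes only the constants and the scale of the trunk input.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For $s=r+\zeta$ with $r\in\mathbb N_0$ and $\zeta\in(0,1]$, the H\"older norm $\|f\|_{\mathcal C^s}$ is the maximum of the supremum norms of the derivatives of order at most $r$ and the $\zeta$-H\"older constants of those of order $r$. Thus $\mathcal C^1$ means Lipschitz.

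\begin{assumption}\label{ass:main}
There are $s\ge1$ and an integer $K\ge2$ such that every entry $f$ of $\mu$ and $\sigma$ satisfies, for all $t,x,y$ and $R\ge1$,
\[
|f(t,x)|\le K(1+|x|),\quad |f(t,x)-f(t,y)|\le K|x-y|,\quad \|f\|_{\mathcal C^s([0,1]\times[-R,R]^d)}\le KR^K.
\]
\end{assumption}

Unless stated otherwise, $c,C>0$ depend only on $d,s,K,x_0$ and may change from line to line. Equation \eqref{eq:sde} has a unique strong solution. The usual moment bounds give, for $q\ge2$ and every entry $f$,
\begin{equation}\label{eq:reg}
\sup_t\|X_t\|_q\le C_q,\qquad \|X_t-X_u\|_2+\|f(t,X_t)-f(u,X_u)\|_2\le C|t-u|^{1/2}.
\end{equation}
For a power of two $n$, let $h:=1/n$, $t_i:=ih$ and $\Delta_i:=W_{t_{i+1}}-W_{t_i}$. By \eqref{eq:reg} and the It\^o isometry,
\begin{equation}\label{eq:consistency}
\Big\|X_{t_i}-x_0-\sum_{l<i}\big(\mu(t_l,X_{t_l})h+\sigma(t_l,X_{t_l})\Delta_l\big)\Big\|_2\le Cn^{-1/2},\qquad 0\le i\le n.
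\end{equation}

\subsection{Wiener chaos expansion of SDEs}

The Haar basis consists of $e_0=1$ and the functions $e_I=|I|^{-1/2}(\mathbf 1_{I_{\rm left}}-\mathbf 1_{I_{\rm right}})$ for dyadic intervals $I\subset[0,1]$. We enumerate it as $(e_i)_{i\ge0}$ by decreasing length and put $G_i:=\int_0^1e_i\dd W$. The increment of $W$ over $[0,1]$ is $G_0$. If its increment over $I$ is $\Delta_I$, then its increments over the two halves of $I$ are
\begin{equation}\label{eq:midpoint}
\tfrac12\Delta_I\pm\tfrac12|I|^{1/2}G_I.
\end{equation}
Hence $G_0,\dots,G_{n-1}$ and $\Delta_0,\dots,\Delta_{n-1}$ generate the same $\sigma$-algebra $\mathcal G_n$. The Euler iterates are $\mathcal G_n$-measurable. By \eqref{eq:reg}, \eqref{eq:consistency} and Gronwall's lemma it follows that
\begin{equation}\label{eq:euler}
\sup_t\big\|X_t-\E[X_t\mid\mathcal G_n]\big\|_2\le Cn^{-1/2}.
\end{equation}

Now let $d=1$, and let $H_j$ be the normalised Hermite polynomials. The products $\Psi_\alpha:=\prod_iH_{\alpha_i}(G_i)$, indexed by finitely supported multi-indices of degree $|\alpha|=\sum_i\alpha_i$, form an orthonormal basis of $L^2(\mathcal F_1)$. With $x_\alpha(t):=\E[X_t\Psi_\alpha]$, the best $p$-term error is
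\begin{equation}\label{eq:bestp}
\Ech(p)^2:=\inf_{\#\Lambda\le p}\ \sum_{\alpha\notin\Lambda}\int_0^1x_\alpha(t)^2\dd t.
\end{equation}
The following condition is the one imposed in \cite{EM,HPS}. We use it only for Theorem~\ref{thm:chaos}.

\begin{assumption}\label{ass:smooth}
We have $d=1$ and $\mu,\sigma\in C^{1,\infty}([0,1]\times\R)$. The functions $\partial_t^i\partial_x^j\mu$ and $\partial_t^i\partial_x^j\sigma$ are $K$-Lipschitz in $x$ for $i\in\{0,1\}$ and all $j\ge0$.
\end{assumption}

In this case $\mu$, $\sigma$ and their time derivatives grow at most linearly. Assumption~\ref{ass:main} therefore holds with $s=1$ and a larger $K$.

\section{Deep operator networks}\label{sec:don}

We describe the computations as circuits with exact case distinctions and then translate them into ReLU networks.

\subsection{Neural networks}

\begin{definition}[Neural network]\label{def:nn}
A network $\Phi$ of depth $L$ is a composition of $L$ affine maps, with $\rho(v):=\max\{v,0\}$ applied coordinatewise between consecutive maps. Its weights are the entries of the matrices and bias vectors, and $\Size(\Phi)$ is the number of nonzero weights. We denote by $\Bits(\Phi)$ the least integer $B\ge1$ such that all weights lie in $2^{-B}\Z\cap[-2^B,2^B]$, with $\Bits(\Phi)=\infty$ if there is none.
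\end{definition}

This is the size used in \cite{PV}, on which the parallelisation rule and the complexity estimates of \cite{EM} are based. A repeated weight is counted every time it occurs. The projection onto $[-b,b]$ is the network $\clip_b(v)=\rho(v+b)-\rho(v-b)-b$.

\begin{definition}[Circuit]
A circuit of width $w$ and depth $L$ has $L$ layers of at most $w$ gates. Each gate reads values of the preceding layer, or of the input if it lies in the first layer. There are two kinds of gates:
\begin{itemize}
\item an affine gate maps $(u,v)$ to $au+bv+c$, with constants $a,b,c$;
\item a selection gate maps $(z,u,v)$ to $u$ if $z\ge0$ and to $v$ otherwise. We call $z$ its test.
\end{itemize}
An input is $\nu$-regular if all input and gate values have modulus at most $\nu/2$ and no test lies in $(-1/\nu,0)$.
\end{definition}

Maxima, minima and absolute values have circuits of bounded width and depth. All partial sums of $w$ numbers are computed in width $w$ and depth $\lceil\log_2w\rceil$: in round $i=0,1,\dots$, add to every entry the one $2^i$ places to its left. Values needed later are copied by affine gates, and these copies are included in all widths below.

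\begin{lemma}[Emulation of circuits]\label{lem:emul}
Let $\nu\ge2$ be a power of two. Consider a circuit of width $w$ and depth $L$ with constants in $\nu^{-2}\Z\cap[-\nu,\nu]$. There is a network $\Phi$ that agrees with it at every $\nu$-regular input and satisfies $\Size(\Phi)\le CwL$, $\Depth(\Phi)=2L+1$ and $\Bits(\Phi)\le C\log\nu$.
\end{lemma}

\begin{proof}
A value $v$ passes a hidden layer as $\rho(v)-\rho(-v)$, so an affine gate can be realised with two hidden layers. For a selection gate, compute $\theta=\rho(\nu z+1)-\rho(\nu z)$ with the first hidden layer and
\[
v+\rho\big(u-v-\nu(1-\theta)\big)-\rho\big(v-u-\nu(1-\theta)\big)
\]
with the second. At a $\nu$-regular input we have $\theta=\mathbf 1_{z\ge0}$ and $|u-v|\le\nu$, so this is the value of the gate. Each gate uses boundedly many neurons, and its value is a signed sum of at most four of them. Substitute these sums into the gates of the next layer.
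\end{proof}

\subsection{Simultaneous evaluation of the coefficients}

Let $n=2^k\ge2$. We call numbers \emph{short} if they lie in $n^{-a}\Z\cap[-n^a,n^a]$ for an integer exponent $a$ independent of $n$. A family of circuits indexed by $n$ is \emph{short} if its constants are short and short inputs produce short gate values. The exponent of the gate values may depend on that of the inputs. Define
\[
Q(v):=\operatorname{sign}(v)\,n^{-1}\min\{\lfloor n|v|\rfloor,n^2-1\},
\]
and apply it coordinatewise to vectors. The map $Q$ is odd, $Q\circ Q=Q$, and
\begin{equation}\label{eq:Q}
|Q(v)|\le\min\{|v|,n\},\qquad |v-Q(v)|\le(1+v^2)/n\qquad(v\in\R).
\end{equation}

\begin{lemma}[Products]\label{lem:prod}
The map $(u,v)\mapsto uQ(v)$ on $\R^2$ and the map $v\mapsto\lfloor v\rfloor$ on $[0,n)$ have short circuits of width $O(1)$ and depth $O(\log n)$. Every test equals $v$ or lies in $|v|+n^{-1}\Z$.
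\end{lemma}

\begin{proof}
Start from $(r,y)=(|v|,0)$. For $i=k-1,\dots,-k$, replace $(r,y)$ by $(r-2^i,y+2^iu)$ if $r-2^i\ge0$. Return $y$ if $v\ge0$ and $-y$ otherwise. For the integer part, take $u=1$ and stop after $i=0$.
\end{proof}

We use the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}: any $w$ numbers can be sorted by $O(\log w)$ rounds of compare-and-exchange operations on disjoint pairs of positions, with the pairs fixed in advance. The next lemma is a circuit version of the parallel table lookup in \cite{NaSa}.

\begin{lemma}[Table lookup]\label{lem:lookup}
Let $\kappa_1<\dots<\kappa_M$ be short integers and $v_1,\dots,v_M$ short numbers, where $M\le n^C$. There is a short circuit of width $O(n+M)$ and depth $O(\log n)$ that maps $(\kappa_{i_1},\dots,\kappa_{i_n})$ to $(v_{i_1},\dots,v_{i_n})$ for all $i_1,\dots,i_n$.
\end{lemma}

\begin{proof}
Put $v_0:=0$. Form the query records $(\kappa_{i_l},l,0)$ for $l\le n$ and the table records $(\kappa_i-\frac12,n+i,v_i-v_{i-1})$ for $i\le M$. Sort all records by their first entry. Each exchange takes boundedly many gates. Then replace the third entries by their partial sums.

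A query with key $\kappa_i$ is preceded by exactly the table records $1,\dots,i$, so its third entry becomes $v_i$. Sort by the second entry and return the first $n$ third entries. Every gate value is a signed sum of $O(n+M)$ short numbers.
\end{proof}

With a table of Taylor coefficients this gives the following lemma.

\begin{lemma}[Evaluation at $n$ points]\label{lem:batch}
Let Assumption~\ref{ass:main} hold and let $f$ be an entry of $\mu$ or $\sigma$. There is a Borel function $f_n:[0,1)\times\R^d\to n^{-1}\Z\cap[-n,n]$ with
\begin{equation}\label{eq:fn}
|f_n(t,x)|\le C(1+|x|),\qquad|f_n(t,x)-f(t,x)|\le Cn^{-1/2}(1+|x|)^{K+2s},
\end{equation}
such that $(z_1,\dots,z_n)\mapsto(f_n(z_1),\dots,f_n(z_n))$ has a short circuit of width $Cn^\gamma$ and depth $C\log n$.
\end{lemma}

Although the circuit mixes all its inputs, its $l$-th output is a function of $z_l$ alone. This preserves adaptedness in Section~\ref{sec:analysis}.

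\subsection{SDEONet architecture}

\begin{definition}[SDEONet, after \cite{EM}]
Let $p\ge1$ and let $m$ be a power of two. An SDEONet $\mathcal N$ consists of:
\begin{itemize}
\item the \textbf{encoder} $W\mapsto G=(G_0,\dots,G_{m-1})\in\R^{dm}$;
\item an \textbf{approximator}, which is a network $\A:\R^{dm}\to(\R^d)^p$;
\item a \textbf{trunk net}, which is a network $\tau:\R\to\R^p$;
\item the \textbf{reconstructor}, which forms $\widetilde X_t=\sum_j\tau_j(t)\A_j(G)$.
\end{itemize}
Its size is $\Size(\A)+\Size(\tau)$. Its depth and bits are the larger of the values for $\A$ and $\tau$. Its error is $\hat E:=(\int_0^1\E|X_t-\widetilde X_t|^2\dd t)^{1/2}$.
\end{definition}

In \cite{EM} the outputs of $\A$ and $\tau$ are also meant to approximate certain $\Psi_\alpha$ and $x_\alpha$. We drop this requirement, which the training loss of \cite{EM} does not impose either.

\section{Convergence analysis}\label{sec:analysis}

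As in \cite{LMK,EM}, we split the error into three parts and treat them in turn. Assumption~\ref{ass:main} is in force throughout.

\subsection{Auxiliary results}

For the proof of Theorem~\ref{thm:main}, let $n=2^k$ be the largest power of two below $N$. Thus $n\ge2$ and $N/2\le n\le N-1$. We use $n+1$ terms of the SDEONet, indexed by $0,\dots,n$, and set the others to zero.

Let $\mu_n,\sigma_n$ be given entrywise by Lemma~\ref{lem:batch}, and let $Z_l:=Q(\Delta_l)$. For $0\le i\le n$ define the Picard iterates
\begin{equation}\label{eq:picard}
Y_i^0:=Q(x_0),\qquad Y_i^{r+1}:=Q(x_0)+\sum_{l<i}\big(\mu_n(t_l,Y_l^r)h+\sigma_n(t_l,Y_l^r)Z_l\big).
\end{equation}
Each $Y_i^r$ is $\mathcal F_{t_i}$-measurable. The ranges of $f_n$ and $Q$ show that, for every $r$,
\begin{equation}\label{eq:lattice}
Y_i^r\in\big(n^{-2}\Z\cap[-2dn^3,2dn^3]\big)^d.
\end{equation}
The trunk net consists of the hat functions
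\begin{equation}\label{eq:hat}
\tau_i(t):=\rho(nt-i+1)-2\rho(nt-i)+\rho(nt-i-1),\qquad0\le i\le n.
\end{equation}
They are nonnegative and sum to one on $[0,1]$. The triangle inequality gives
\begin{equation}\label{eq:decomp}
\sup_t\|X_t-\widetilde X_t\|_2\le\hat E_{\rm Trunc}+\hat E_{\rm Approx}+\hat E_{\rm Recon},
\end{equation}
where
\begin{gather*}
\hat E_{\rm Trunc}:=\max_i\|X_{t_i}-Y_i^k\|_2,\qquad \hat E_{\rm Approx}:=\max_i\|Y_i^k-\A_i(G)\|_2,\\
\hat E_{\rm Recon}:=\sup_t\Big\|X_t-\sum_i\tau_i(t)X_{t_i}\Big\|_2.
\end{gather*}

\subsection{Truncation error}

The first term comes from discretising the equation and stopping the iteration after $k=\log_2n$ sweeps.

\begin{lemma}[Truncation error]\label{lem:trunc}
We have $\hat E_{\rm Trunc}\le Cn^{-1/2}$.
\end{lemma}

A pathwise estimate would multiply the error of $\sigma_n$ by $\sum_l|Z_l|$, which is of order $n^{1/2}$. The proof avoids this loss because the $Y_l^r$ are adapted and the $Z_l$ are exactly centred.

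\subsection{Approximation error}

The second term comes from replacing the circuit for \eqref{eq:picard} by a network. The two agree outside an event of small probability.

\begin{lemma}[Approximation error]\label{lem:approx}
There is an approximator with $\hat E_{\rm Approx}\le Cn^{-1/2}$ and
\[
\Size(\A)\le Cn^\gamma\log^2n,\qquad\Depth(\A)\le C\log^2n,\qquad\Bits(\A)\le C\log n.
\]
\end{lemma}

\subsection{Reconstruction error}

The last term is the error of piecewise linear interpolation. Since $\tau_i(t)=0$ for $|t-t_i|\ge h$, estimate \eqref{eq:reg} gives
\begin{equation}\label{eq:recon}
\hat E_{\rm Recon}\le\sup_t\sum_i\tau_i(t)\|X_t-X_{t_i}\|_2\le Cn^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemmas~\ref{lem:trunc} and~\ref{lem:approx} and \eqref{eq:recon} into \eqref{eq:decomp}. The trunk net \eqref{eq:hat} has depth two and at most $9(n+1)\le9N$ nonzero weights. They are integers of modulus at most $n+1$.
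\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Constants in this proof may depend on the equation. Choose a coordinate $X^\iota$ for which the corresponding row $v_t$ of $\sigma(t,X_t)$ is not almost everywhere zero. By \eqref{eq:reg}, $t\mapsto\E|v_t|^2$ is continuous, so it is at least some $w_0>0$ on an interval $J$.

Let $N_0$ be the minimum in the statement. Let $n$ be the least power of two with $n\ge C_0(1+N_0)$, where $C_0$ is a large constant. At least $n|J|/2$ of the intervals $[t_i,t_{i+1})$ lie in $J$. For these $i$ put
\[
\psi_i(t):=\sqrt{2/h}\,\cos\big(2\pi(t-t_i)/h\big)\mathbf 1_{[t_i,t_{i+1})}(t),\quad
\theta_i(t):=\int_0^t\psi_i(u)\dd u,\quad U_i:=v_{t_i}\cdot\int_0^1\theta_i\dd W.
\]
The $\psi_i$ are orthonormal. The function $\theta_i$ is supported in $[t_i,t_{i+1}]$ and satisfies $|\theta_i|\le\sqrt h$, $\int\theta_i=0$ and $\int\theta_i^2=h^2/(4\pi^2)$. Hence the $U_i$ are orthogonal, with $\|U_i\|_2^2\ge w_0h^2/(4\pi^2)$. Integration by parts and \eqref{eq:reg} give
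\[
\int_0^1\psi_iX^\iota\dd t=-\int_0^1\theta_i\dd X^\iota=-U_i+R_i,\qquad\|R_i\|_2\le Ch^{3/2}.
\]

Let $V\subset L^2(\mathcal G_m)$ be the span of those $\A_j^\iota(G)$ for which $\tau_j\not\equiv0$. A nonzero output requires a nonzero weight in its row of the last layer. Therefore $\dim V\le\min\{p,\Size(\A),\Size(\tau)\}$. Since $\int\psi_i\widetilde X^\iota\dd t\in V$, Bessel's inequality yields
\[
\hat E\ge\Big(\sum_i\dist(U_i,V)^2\Big)^{1/2}-Ch.
\]

If $N_0=m$, then $m\le n$. The Gaussian vector $\int\theta_i\dd W$ is independent of $\mathcal F_{t_i}\vee\mathcal G_n$, so $U_i\perp V$. Otherwise $\dim V\le N_0$, and the squared norms of the projections of the $U_i/\|U_i\|_2$ onto $V$ sum to at most $N_0$. In both cases
\[
\sum_i\dist(U_i,V)^2\ge\frac{w_0h^2}{4\pi^2}\Big(\frac{n|J|}2-N_0\Big).
\]
For large $C_0$ we obtain $\hat E\ge cn^{-1/2}$, which proves the claim.
\end{proof}

Part (b) compares a large family of well-separated solutions with the capacity of small SDEONets. We write $\|\cdot\|$ for the norm of $L^2([0,1]\times\Omega)$.

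\begin{lemma}[Separated solutions]\label{lem:family}
For small $\varepsilon$ there are at least $\exp(c\varepsilon^{-(d+1)/s})$ equations satisfying Assumption~\ref{ass:main}, with the given $d,s,K,x_0$, such that the first coordinates of their solutions are pairwise at least $9\varepsilon$ apart in $\|\cdot\|$.
\end{lemma}

\begin{lemma}[Capacity]\label{lem:packing}
Let $\Sigma,b\ge1$, $m_1\ge2$ and $0<\varepsilon<1/2$. Let $\mathcal H$ be the class of functions
\[
(t,g)\mapsto\clip_b\Big(\sum_j\tau_j(t)\A_j(g)\Big)\quad\text{on }[0,1]\times\R^{m_1},
\]
where the $\A_j$ are scalar and the pair $(\A,\tau)$ satisfies $\Size\cdot\min\{\Depth,\Bits\}\le\Sigma$. Every subset of $\mathcal H$ that is $\varepsilon$-separated in $L^2$ of a probability measure has at most $\exp(C\Sigma\log(\Sigma m_1)\log(b/\varepsilon))$ elements.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $1\le\Sigma\le\varepsilon^{-(d+1)/s}$. Suppose that each solution $X$ of Lemma~\ref{lem:family} has an SDEONet with $\hat E\le\varepsilon$ and $\Size\cdot\min\{\Depth,\Bits\}\le\Sigma$.

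We first remove the dependence on $m$. By \eqref{eq:euler} there is a power of two $m_0\le C\varepsilon^{-2}$, common to all these equations, such that $\bar X_t:=\E[X_t\mid\mathcal G_{m_0}]$ satisfies $\|X-\bar X\|\le\varepsilon$. A network reads at most $\Sigma$ scalar coordinates of $(G_i)_{i\ge m_0}$. These are independent standard Gaussians, independent of $\mathcal G_{m_0}$. We may thus replace them by the first coordinates of $(G_i)_{i\ge m_0}$ without changing $\|\bar X-\widetilde X\|\le2\varepsilon$. All networks now read the same $m_1=dm_0+\lfloor\Sigma\rfloor$ inputs and have error at most $3\varepsilon$.

Next, $|v-\clip_bv|\le v^2/b$. By \eqref{eq:reg}, clipping the first output coordinate at $b=C/\varepsilon$ leaves an error of at most $4\varepsilon$ in that coordinate. The clipped functions form an $\varepsilon$-separated subset of $\mathcal H$. The two lemmas give $\varepsilon^{-(d+1)/s}\le C\Sigma\log^2(1/\varepsilon)$. This fails for $\Sigma=c\,\varepsilon^{-(d+1)/s}\log^{-2}(1/\varepsilon)$ with $c$ small.
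\end{proof}

\section{Limits of sparse chaos truncation}\label{sec:chaos}

This section proves Theorem~\ref{thm:chaos}. Constants may depend on the equation.

\subsection{Decay in the chaos order}

\begin{lemma}[Upper bound for the chaos tail]\label{lem:tailup}
Under Assumption~\ref{ass:smooth}, for all large $n$,
\[
\sup_t\sum_{|\alpha|>n}x_\alpha(t)^2\le\exp(-c\log^2n).
\]
\end{lemma}

\subsection{An explicit equation}

The order in Lemma~\ref{lem:tailup} is attained by an equation that acts in three consecutive phases.

\begin{example}\label{ex}
Let $\beta_1(t):=\sqrt{32/3}\,\sin^2(4\pi t)\mathbf 1_{[0,1/4]}(t)$, $\beta_2(t):=\beta_1(t-\frac14)$ and $\beta_3(t):=\beta_1(t-\frac12)$. These functions are continuously differentiable and orthonormal. Take $x_0=0$ and
\[
\sigma(t,x)=\beta_1(t)+\beta_2(t)x,\qquad\mu(t,x)=\tfrac12\beta_2(t)^2x+\beta_3(t)\sin x.
\]
\end{example}

Assumption~\ref{ass:smooth} holds. The variables $\xi:=\int\beta_1\dd W$ and $\eta:=\int\beta_2\dd W$ are independent standard Gaussians, and $X_{1/4}=\xi$, $X_{1/2}=\xi e^\eta$. The flow of $\dot x=\beta_3(t)\sin x$ over $[\frac12,\frac34]$ is $x\mapsto x+g(x)$, where $g$ is continuous, odd, $2\pi$-periodic and positive on $(0,\pi)$. Hence
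\begin{equation}\label{eq:F}
X_t=F:=\xi e^\eta+g(\xi e^\eta)\qquad\text{for }t\in[\tfrac34,1].
\end{equation}
The lognormal frequency $e^\eta$ puts substantial mass into high chaos orders. In the Haar basis this mass is spread over very many coefficients. The next two lemmas quantify these effects.

\begin{lemma}[Lower bound for the chaos tail]\label{lem:taillow}
For all large $n$, we have $\sum_{|\alpha|>n}\E[F\Psi_\alpha]^2\ge\exp(-\log^2n)$.
\end{lemma}

\begin{lemma}[Single coefficients]\label{lem:flat}
For all $\alpha$, we have $\E[F\Psi_\alpha]^2\le C\exp(-c|\alpha|^{1/3})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
For the upper bound take $n=\lfloor\sqrt{\log p}\rfloor\ge2$. Let $\Lambda$ consist of all $\alpha$ with $|\alpha|\le n$ that are supported on the first $2^n$ coordinates. Then $\#\Lambda\le(2^n+1)^n\le e^{n^2}\le p$. Conditioning on $\mathcal G_{2^n}$ removes exactly the indices that are not supported on those coordinates. Thus \eqref{eq:euler} and Lemma~\ref{lem:tailup} give $\Ech(p)^2\le C2^{-n}+\exp(-c\log^2n)$, as required.

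For the lower bound, \eqref{eq:F} and Lemmas~\ref{lem:taillow} and~\ref{lem:flat} give, for large $n$,
\[
4\Ech(p)^2\ge\exp(-\log^2n)-Cp\exp(-cn^{1/3}).
\]
Take $n=\lceil(2c^{-1}\log p)^3\rceil$. The last term is then at most $C/p$, while $\log^2n=(9+o(1))(\log\log p)^2$. Hence $\Ech(p)^2\ge\exp(-10(\log\log p)^2)$ for large $p$.
\end{proof}

\begin{remark}\label{rem:gap}
The choice $q=\lfloor\sqrt{\log p}\rfloor$, $\ell=2^q$ in \eqref{eq:old} shows that $\delta(p)\le C\exp(-c\sqrt{\log p})$. Example~\ref{ex} therefore violates the truncation estimate in \cite[Section~4.2]{EM}. Lemma~\ref{lem:taillow} also contradicts the factorial decay asserted in \cite[Theorem~3.3]{HPS}. That decay is derived from a bound of the form $C^j$ for the second moment of the $j$-th Malliavin derivative \cite[Proposition~4.1]{HPS}. The induction given there does not account for the number of terms in the chain rule, or for the higher moments needed to estimate products. Our proof of Lemma~\ref{lem:tailup} tracks both and obtains $\exp(Cj^2)$.

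Each element of the system used in \cite{KLS} is a function of time multiplied by one $\Psi_\alpha$. Example~\ref{ex} therefore has no algebraic $N$-term rate in that system either.
\end{remark}

\section{Conclusion}

SDEONets attain the optimal rate $\min\{p,m\}^{-1/2}$, although the sparse chaos expansion that motivated them has no algebraic rate in general. For $s\ge(d+1)/2$, which includes all scalar equations considered here, our size bound is optimal up to a factor $\log^2(1/\varepsilon)$ for every equation with nonvanishing noise. For smaller $s$, its exponent is optimal in the worst case if either the depth or the precision is polylogarithmic.

We do not determine the optimal size for $s<(d+1)/2$ when depth and precision are both unrestricted, a regime in which bit extraction can reduce network sizes \cite{Y18}. The results concern approximation only. They make no statement about training or about the growth of the constants with $d$.

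\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi, \emph{Sorting in $c\log n$ parallel steps}, Combinatorica 3 (1983), 1--19.
\bibitem{ACV} N.~Anari, S.~Chewi and T.-D.~Vuong, \emph{Fast parallel sampling under isoperimetry}, COLT 2024.
\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019), no.~63.
\bibitem{CK} E.~Carlen and P.~Kr\'ee, \emph{$L^p$ estimates on iterated stochastic integrals}, Ann. Probab. 19 (1991), 354--368.
\bibitem{CDMR} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach and K.~Ritter, \emph{Infinite-dimensional quadrature and approximation of distributions}, Found. Comput. Math. 9 (2009), 391--429.
\bibitem{DFW} H.~Du, Q.~Feng and W.~Wang, \emph{Deep neural operator learning for stochastic heat equations and applications}, arXiv:2611.04955.
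\bibitem{EM} M.~Eigel and C.~Miranda, \emph{Functional SDE approximation inspired by a deep operator network architecture}, arXiv:2402.03028.
\bibitem{Hau} D.~Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A 69 (1995), 217--232.
\bibitem{HMR} N.~Hofmann, T.~M\"uller-Gronbach and K.~Ritter, \emph{The optimal discretization of stochastic differential equations}, J. Complexity 17 (2001), 117--153.
\bibitem{HPS} T.~Huschto, M.~Podolskij and S.~Sager, \emph{The asymptotic error of chaos expansion approximations for stochastic differential equations}, Mod. Stoch. Theory Appl. 6 (2019); arXiv:1906.01209.
\bibitem{JSW} A.~Jentzen, D.~Salimova and T.~Welti, \emph{A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients}, Commun. Math. Sci. 19 (2021).
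\bibitem{KLS} A.~Kratsios, G.~Livieri and P.~Schmocker, \emph{NeuralChaos: optimal adapted approximation of square integrable predictable processes}, arXiv:2607.14361.
\bibitem{KPT} A.~P.~Kwossek, D.~J.~Pr\"omel and J.~Teichmann, \emph{Universal approximation property of neural stochastic differential equations}, arXiv:2503.16696.
\bibitem{LMK} S.~Lanthaler, S.~Mishra and G.~E.~Karniadakis, \emph{Error estimates for DeepONets: a deep learning framework in infinite dimensions}, Trans. Math. Appl. 6 (2022).
\bibitem{Lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang and G.~E.~Karniadakis, \emph{Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators}, Nat. Mach. Intell. 3 (2021), 218--229.
\bibitem{NaSa} D.~Nassimi and S.~Sahni, \emph{Data broadcasting in SIMD computers}, IEEE Trans. Comput. C-30 (1981), 101--107.
\bibitem{NS} A.~Neufeld and P.~Schmocker, \emph{Solving stochastic partial differential equations using neural networks in the Wiener chaos expansion}, arXiv:2411.03384.
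\bibitem{Nua} D.~Nualart, \emph{The Malliavin calculus and related topics}, 2nd ed., Springer, 2006.
\bibitem{Paul} W.~J.~Paul, \emph{Realizing Boolean functions on disjoint sets of variables}, Theoret. Comput. Sci. 2 (1976), 383--396.
\bibitem{PV} P.~Petersen and F.~Voigtlaender, \emph{Optimal approximation of piecewise smooth functions using deep ReLU neural networks}, Neural Networks 108 (2018), 296--330.
\bibitem{Sch} H.~Schaeffer, \emph{Neural network approximation and structural complexity of semilinear PDEs with lower bounds}, arXiv:2610.40384.
\bibitem{Shi} D.~Shi, L.~Lin, A.~Han, L.~Thompson, J.~M.~Hern\'andez-Lobato, Z.~Wang and J.~Gao, \emph{Expanding the chaos: neural operator for stochastic (partial) differential equations}, arXiv:2601.01021.
\bibitem{Tsy} A.~B.~Tsybakov, \emph{Introduction to nonparametric estimation}, Springer, 2009.
\bibitem{Uhlig} D.~Uhlig, \emph{On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements}, Math. Notes 15 (1974), 558--562.
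\bibitem{Y17} D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017), 103--114.
\bibitem{Y18} D.~Yarotsky, \emph{Optimal approximation of continuous functions by very deep ReLU networks}, COLT 2018.
\end{thebibliography}

\appendix
\section{Proofs of main results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
\textbf{Definition of $f_n$.} Put $\bar d:=d+1$ and $\ell:=\lceil k/(2s)\rceil\le k$, so that $2^{-s\ell}\le n^{-1/2}$. For $0\le j\le\ell$ let $B_j:=[0,1)\times[-2^j,2^j)^d$. The affine map
\[
T_j(t,x):=\big(2^{\ell-j}t,\ 2^{\ell-2j-1}(x_1+2^j),\dots,2^{\ell-2j-1}(x_d+2^j)\big)
\]
takes $B_j$ onto $[0,2^{\ell-j})^{\bar d}$. Its inverse has Lipschitz constant $2^{2j+1-\ell}$.

For every integer point $\kappa\in[0,2^{\ell-j})^{\bar d}$, consider $f_{j,\kappa}(y):=f(T_j^{-1}(\kappa+y))$ on $[0,1]^{\bar d}$. Let $P_{j,\kappa}$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $0$, with the coefficients rounded to $n^{-1}\Z$. These coefficients are bounded by $C2^{\ell(K+s)}$, so they are short.

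For $z=(t,x)\in B_\ell$, let $j$ be minimal with $z\in B_j$, and write $T_jz=\kappa+y$ with $\kappa$ integral and $y\in[0,1)^{\bar d}$. For $z\notin B_\ell$, put $(j,\kappa,y):=(0,0,0)$. Define
\[
f_n(z):=Q\big(\clip_{b(x)}P_{j,\kappa}(Q(y))\big),\qquad b(x):=K\Big(1+\sum_i|x_i|\Big).
\]

\textbf{Error.} The first bound in \eqref{eq:fn} is immediate. Let $z\in B_\ell$. Then $2^j\le2(1+|x|)$ and $Q(y)\in[0,1)^{\bar d}$. The Taylor remainder, the rounding of the coefficients and the Lipschitz bound for $f_{j,\kappa}$ give
\[
|P_{j,\kappa}(Q(y))-f(z)|\le C2^{jK}2^{(2j-\ell)s}+\frac Cn+\frac{C2^{j(K+2)}}n\le Cn^{-1/2}(1+|x|)^{K+2s}.
\]
Clipping does not increase this error, because $|f(z)|\le b(x)$. By \eqref{eq:Q}, the outer $Q$ adds at most $C(1+|x|)^2/n$. If $z\notin B_\ell$, then $|x|^s\ge n^{1/2}$, and the error is at most $C(1+|x|)\le Cn^{-1/2}(1+|x|)^{s+1}$. This proves \eqref{eq:fn}.

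\textbf{Circuit.} For each input $z$, start with a zero register. Run through $j=\ell,\dots,0$ and overwrite the register with $(j,T_jz)$ whenever $z\in B_j$. Lemma~\ref{lem:prod} then gives $\kappa$ and $y$. This takes width $O(1)$ per input and depth $O(\log n)$.

Encode $(j,\kappa)$ injectively by the key $j2^{\bar d\ell}+\sum_{i=1}^{\bar d}\kappa_i2^{(i-1)\ell}$. The number of keys is
\[
M=\sum_{j=0}^\ell2^{\bar d(\ell-j)}\le Cn^{\bar d/(2s)}.
\]
Apply Lemma~\ref{lem:lookup} once for each of the boundedly many monomials. This supplies the coefficients of $P_{j,\kappa}$ for all $n$ inputs in width $C(n+M)\le Cn^\gamma$ and depth $C\log n$. Boundedly many applications of Lemma~\ref{lem:prod}, additions, maxima and minima per input complete the computation. The circuit is composed of boundedly many short stages and is therefore short.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
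Let the matrices $S_l$ be $\mathcal F_{t_l}$-measurable. Let the vectors $V_l$ be centred, $\mathcal F_{t_{l+1}}$-measurable and independent of $\mathcal F_{t_l}$. The inequalities of Burkholder and Minkowski give, for $q\ge2$,
\begin{equation}\label{eq:bdg}
\Big\|\sum_{l<i}S_lV_l\Big\|_q^2\le C_q\sum_{l<i}\|S_l\|_q^2\|V_l\|_q^2.
\end{equation}
Since $Q$ is odd, this applies to $V_l=Z_l$ and to $V_l=Z_l-\Delta_l$. By \eqref{eq:Q}, $\|Z_l\|_q^2\le C_qh$ and $\|Z_l-\Delta_l\|_2^2\le Ch^2$.

The linear growth in \eqref{eq:fn} now yields $\|Y_i^{r+1}\|_q^2\le C_q(1+h\sum_{l<i}\|Y_l^r\|_q^2)$, where we may take $C_q\ge|x_0|^2$. Induction on $r$ gives $\|Y_i^r\|_q^2\le C_q(1+C_qh)^i\le C_qe^{C_q}$ for all $r$ and $i$.

Put $u_i^r:=\|Y_i^r-X_{t_i}\|_2^2$. The moment bound with $q=2(K+2s)$, the error bound in \eqref{eq:fn} and the Lipschitz property of $f$ imply
\[
\|f_n(t_l,Y_l^r)-f(t_l,X_{t_l})\|_2^2\le C/n+Cu_l^r.
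\]
Compare \eqref{eq:picard} with \eqref{eq:consistency}, and write the difference of the noise terms as
\[
\big(\sigma_n(t_l,Y_l^r)-\sigma(t_l,X_{t_l})\big)Z_l+\sigma(t_l,X_{t_l})(Z_l-\Delta_l).
\]
Apply \eqref{eq:bdg} to these terms and the Cauchy--Schwarz inequality to the drift. Since $|Q(x_0)-x_0|\le C/n$, we obtain
\[
u_i^{r+1}\le\frac{C_1}n+C_1h\sum_{l<i}u_l^r.
\]
Let $U^r:=\max_ie^{-2C_1t_i}u_i^r$. From $h\sum_{l<i}e^{2C_1t_l}\le e^{2C_1t_i}/(2C_1)$ we get $U^{r+1}\le C_1/n+U^r/2$. As $U^0\le C$ and $2^k=n$, it follows that $U^k\le C/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\nu=n^a$ with a large integer $a\ge9$. We build a circuit on $G_0,\dots,G_{n-1}$ in three stages.
\begin{enumerate}
\item Run the recursion \eqref{eq:midpoint} with the constants $\frac12|I|^{1/2}$ rounded to $\nu^{-2}\Z$. Call the results $\hat\Delta_l$.
\item Compute $Q(\hat\Delta_l)$ by Lemma~\ref{lem:prod}.
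\item With these values in place of the $Z_l$, perform $k$ sweeps of \eqref{eq:picard}. Each sweep uses Lemma~\ref{lem:batch} for the coefficients, Lemma~\ref{lem:prod} for the products, and partial sums. The products are exact because $Q\circ Q=Q$.
\end{enumerate}
The circuit has width $Cn^\gamma$ and depth $C\log^2n$.

Let $\Omega_0$ be the event that all coordinates of $G_0,\dots,G_{n-1}$ have modulus at most $n$, and all coordinates of the $\Delta_l$ have distance at least $2/\nu$ from $n^{-1}\Z$. The sum of the $N(0,1/n)$ density over any translate of $n^{-1}\Z$ is at most $Cn$. Hence
\[
\PP(\Omega_0^c)\le Cne^{-n^2/2}+Cn^2/\nu\le Cn^{-7}.
\]

On $\Omega_0$, each coordinate of $\hat\Delta_l-\Delta_l$ has modulus at most $kn\nu^{-2}\le1/\nu$. Consequently $Q(\hat\Delta_l)=Z_l$, and all tests of stage 2 have modulus at least $1/\nu$. All values in stages 1 and 2 are bounded by $Cn$. By \eqref{eq:lattice}, the inputs of every sweep are short, with an exponent that depends neither on the sweep nor on $a$. The same is then true of all values and tests in stage 3. For $a$ large enough, the input is therefore $\nu$-regular on $\Omega_0$, and all constants lie in $\nu^{-2}\Z\cap[-\nu,\nu]$.

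Let $\A$ be the network of Lemma~\ref{lem:emul}, followed by $\clip_{2dn^3}$ in each coordinate. It has the stated size, depth and bits. By \eqref{eq:lattice}, $\A_i(G)=Y_i^k$ on $\Omega_0$, and $|\A_i(G)-Y_i^k|\le Cn^3$ everywhere. Thus $\hat E_{\rm Approx}\le Cn^3n^{-7/2}=Cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Fix a smooth function $\chi\ne0$ supported in $(0,\frac14)^{d+1}$. For an integer $1/h$, divide the cube $[\frac14,\frac12]\times(x_0+[0,\frac14]^d)$ into $M=h^{-(d+1)}$ cubes of side $h/4$, with lower corners $z_i$. For $\omega\in\{0,1\}^M$ put
\[
g_\omega(z):=\lambda h^s\sum_i\omega_i\chi\big((z-z_i)/h\big),\qquad\mu:=0,\qquad\sigma:=(1+g_\omega)\,\mathrm{Id}.
\]
Then $|g_\omega|\le C\lambda h^s$. The $\mathcal C^s$ norm and the Lipschitz constant of $g_\omega$ are at most $C\lambda$. Assumption~\ref{ass:main} therefore holds for small $\lambda>0$.

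The solution $X^\omega$ satisfies $\|X_t^\omega-x_0-W_t\|_2\le C\lambda h^s$. By the Lipschitz bound, its first coordinate is
\[
x_0^1+W_t^1+\int_0^tg_\omega(u,x_0+W_u)\dd W_u^1+R_t^\omega,\qquad\|R_t^\omega\|_2\le C\lambda^2h^s.
\]
The density of $x_0+W_u$ is bounded below on the cube. Suppose that $\omega$ and $\omega'$ differ in at least $M/8$ places. For $t\ge\frac12$, the It\^o isometry shows that the two stochastic integrals differ by at least $c\lambda h^s$ in $L^2(\Omega)$. We fix $\lambda$ so small that the first coordinates are at least $c_1h^s$ apart in $\|\cdot\|$, with $c_1>0$.

For $M\ge8$, the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsy} provides at least $2^{M/8}$ vectors that pairwise differ in at least $M/8$ places. Let $1/h$ be the largest integer with $c_1h^s\ge9\varepsilon$. Then $M\ge c\varepsilon^{-(d+1)/s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
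The pseudo-dimension of a class is the largest $P$ for which there are points $z_1,\dots,z_P$ and levels $y_1,\dots,y_P$ such that the patterns $(\mathbf 1_{f(z_i)>y_i})_i$ take all $2^P$ values. Clipping does not increase it. We use two known facts.
\begin{itemize}
\item Any $M\ge S$ polynomials $p_i$ of degree at most $r$ in $S$ variables produce at most $2(2eMr/S)^S$ patterns $(\mathbf 1_{p_i>0})_i$ (Warren's bound, see \cite[Lemma~17]{BHLM}).
\item In a class of $[0,1]$-valued functions of pseudo-dimension $P$, a subset that is $\zeta$-separated in $L^1$ of a probability measure has at most $e(P+1)(2e/\zeta)^P$ elements \cite[Corollary~3]{Hau}.
\end{itemize}

We count the patterns of the unclipped class at $P\ge1$ points. Consider a pair $(\A,\tau)$ of total size $S$ with $1\le S\le\Sigma$. Delete every neuron whose bias and incoming weights all vanish. At most $S$ neurons remain, outputs included. Their wiring, the choice of output neurons and the pairing of the outputs can be specified in at most $(\Sigma m_1)^{CS}$ ways.

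If the pair has $B$ bits and $SB\le\Sigma$, there are at most $2^{(2B+2)S}\le2^{4\Sigma}$ choices of weights. Otherwise its depth $L$ satisfies $SL\le\Sigma$. Fix the wiring and regard the $S$ weights as variables. Once the activation patterns of the earlier layers are fixed at all $P$ points, the at most $PS$ pre-activations in the next layer are polynomials of degree at most $L$. Once all hidden layers are fixed, the $P$ outputs are polynomials of degree at most $2L$. Applying the first fact at most $L$ times gives at most $(8ePL)^{SL}$ patterns.

Summing over $S$, $B$, $L$ and the wirings, we find that the pseudo-dimension satisfies $2^P\le(P\Sigma m_1)^{C\Sigma}$. Hence $P\le C\Sigma\log(\Sigma m_1)$. Two $[-b,b]$-valued functions that are $\varepsilon$ apart in $L^2$ are at least $\varepsilon^2/(2b)$ apart in $L^1$. Rescale to $[0,1]$ and apply the second fact with $\zeta=\varepsilon^2/(4b^2)$.
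\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tailup}]
All spatial derivatives of $\mu$ and $\sigma$ of positive order are bounded by $K$. By \cite[Theorem~2.2.2 and its proof]{Nua}, $X_t$ has Malliavin derivatives of every order, with moments bounded uniformly in the time variables. For $r_1<\dots<r_j\le t$ they satisfy
\[
D^j_rX_t=D^{j-1}_{r_1,\dots,r_{j-1}}[\sigma(r_j,X_{r_j})]+\int_{r_j}^tD^j_r[\mu(u,X_u)]\dd u+\int_{r_j}^tD^j_r[\sigma(u,X_u)]\dd W_u.
\]
Here
\[
D_r^j[f(u,X_u)]=\sum_{\mathcal P}\partial_x^{\#\mathcal P}f(u,X_u)\prod_{B\in\mathcal P}D^{\#B}_{r_B}X_u,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. The partition with one block makes this a linear equation for $D_r^jX$, with coefficients bounded by $K$. The other partitions give source terms.

Fix $k\ge1$ and $2\le q\le2k$. We have $\|\int S\dd W\|_q^2\le4q\int\|S_u\|_q^2\dd u$ for adapted $S$, by the Burkholder--Davis--Gundy inequality with constant $2\sqrt q$ \cite{CK}. Gronwall's lemma then bounds the $L^q$ norm of the solution of the linear equation by $e^{Ck}$ times the sum of the $L^q$ norm of its initial value and the supremal $L^q$ norms of its sources. In the same way, $\sup_t\|X_t\|_{2k}\le e^{Ck}$.

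For $1\le j\le k$ put $N_j:=\operatorname{ess\,sup}_r\sup_t\|D_r^jX_t\|_{2k/j}$. We claim that $N_j\le A^{2j-1}$, where $A=e^{C_1k}$ and $C_1$ is large but independent of $k$. This holds for $j=1$. Suppose that it holds below $j$. By H\"older's inequality, a product of $b$ derivatives, each of order less than $j$ and of total order $i\le j$, has $L^{2k/j}$ norm at most $A^{2i-b}$. A set of at most $k$ elements has at most $b^k\le e^{kb}$ partitions into $b$ blocks. Therefore
\[
N_j\le e^{Ck}\Big(\sum_{b\ge1}e^{kb}A^{2j-2-b}+\sum_{b\ge2}e^{kb}A^{2j-b}\Big)\le e^{Ck}(1+2e^{2k})A^{2j-2}\le A^{2j-1},
\]
provided that $A\ge\max\{2e^k,e^{Ck}(1+2e^{2k})\}$. This proves the claim.

The chaos formula for Malliavin norms now gives
\[
\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-k+1)\,x_\alpha(t)^2=\E\|D^kX_t\|_{L^2([0,1]^k)}^2\le N_k^2\le e^{4C_1k^2}.
\]
For $k\le n/2$, the tail beyond degree $n$ is thus at most $e^{4C_1k^2}(n/2)^{-k}$. Choose $k=\lfloor\log(n/2)/(8C_1)\rfloor$.
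\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taillow}]
Let $\Pi_n$ be the orthogonal projection onto the polynomials in $\xi$ of degree at most $n$. We have $\E[e^{\mathrm i\lambda\xi}H_j(\xi)]=e^{-\lambda^2/2}(\mathrm i\lambda)^j/\sqrt{j!}$. For $\lambda\ge\sqrt{2n}$, Chebyshev's inequality for the Poisson distribution gives
\[
\|\Pi_n\sin(\lambda\xi)\|_2^2\le\sum_{j\le n}e^{-\lambda^2}\frac{\lambda^{2j}}{j!}\le\frac4{\lambda^2}.
\]
By periodicity, as $\lambda\to\infty$,
\[
\E[g(\lambda\xi)\sin(\lambda\xi)]\to c_0:=\frac1{2\pi}\int_0^{2\pi}g(x)\sin x\dd x>0.
\]
Test $\lambda\xi+g(\lambda\xi)$ against $(\mathrm{Id}-\Pi_n)\sin(\lambda\xi)$. The latter has norm at most one and is orthogonal to all polynomials of degree at most $n$, including $\lambda\xi$. Since $g$ is bounded, the distance from $\lambda\xi+g(\lambda\xi)$ to these polynomials is at least $c_0/2$, for all large $n$ and all $\lambda\ge\sqrt{2n}$.

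The product $H_i(\xi)H_j(\eta)$ lies in the chaos of order $i+j$. The part of $F$ of order at most $n$ is therefore a polynomial in $(\xi,\eta)$ of degree at most $n$. Conditioning on $\eta$ and taking $\lambda=e^\eta$, we obtain
\[
\sum_{|\alpha|>n}\E[F\Psi_\alpha]^2\ge\frac{c_0^2}4\,\PP\big(\eta\ge\tfrac12\log(2n)\big)=\exp\big(-(\tfrac18+o(1))\log^2n\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
It suffices to treat large $k:=|\alpha|$. Put $c_i:=\E[\Psi_\alpha H_i(\xi)H_{k-i}(\eta)]$. Since $F$ is a function of $(\xi,\eta)$,
\begin{equation}\label{eq:ci}
\E[F\Psi_\alpha]^2\le\|F\|_2^2\sum_{i=0}^kc_i^2.
\end{equation}
Let $a=(a_j)$ and $b=(b_j)$ be the Haar coefficients of $\beta_1$ and $\beta_2$. Compute $\E[\Psi_\alpha\exp(u\xi+v\eta-(u^2+v^2)/2)]$ with the Hermite generating function, once in the variables $\xi,\eta$ and once in the $G_j$. This gives the polynomial identity
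\begin{equation}\label{eq:gen}
\sum_{i=0}^kc_i\binom ki^{1/2}u^iv^{k-i}=\Big(\frac{k!}{\alpha!}\Big)^{1/2}\prod_j(ua_j+vb_j)^{\alpha_j}.
\end{equation}

Let $u,v\in\mathbb C$ with $|u|^2+|v|^2=1$. Since $a$ and $b$ are real and orthonormal, the numbers $w_j:=|ua_j+vb_j|^2$ sum to one. The squared modulus of \eqref{eq:gen} is
\begin{equation}\label{eq:poisson}
\frac{k!}{\alpha!}\prod_jw_j^{\alpha_j}=\frac{k!\,e^k}{k^k}\prod_je^{-kw_j}\frac{(kw_j)^{\alpha_j}}{\alpha_j!}\le e\sqrt k\,\exp\big(-\#\{j:kw_j\ge1\}\big).
\end{equation}
Indeed, a Poisson law of mean at least one is a convolution with the Poisson law of mean one, so its atoms are at most $1/e$.

We have $\beta_1'\ge1$ on $[\frac1{32},\frac1{16}]$. Every dyadic subinterval $I$ of length $h$ therefore satisfies $|a_I|\ge h^{3/2}/4$ and $b_I=0$. After a shift by $\frac14$, the same holds with $a$ and $b$ exchanged. One of $|u|^2$ and $|v|^2$ is at least $\frac12$. Thus, for dyadic $h\le\frac1{32}$, at least $1/(32h)$ indices have $w_j\ge h^3/32$. Take the smallest dyadic $h\ge(32/k)^{1/3}$. Then \eqref{eq:poisson} is at most $e\sqrt k\exp(-ck^{1/3})$, uniformly in $u$ and $v$.

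Finally, average the squared modulus of \eqref{eq:gen} over the phases of $u$ and $v$, with $|u|^2=i/k$. This yields
\[
c_i^2\binom ki\Big(\frac ik\Big)^i\Big(1-\frac ik\Big)^{k-i}\le e\sqrt k\exp(-ck^{1/3}).
\]
The binomial probability on the left is taken at its mode, so it is at least $1/(k+1)$. Hence $\sum_ic_i^2\le e(k+1)^{5/2}\exp(-ck^{1/3})$. The claim follows from \eqref{eq:ci} after decreasing $c$.
\end{proof}

\end{document}
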